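# On the Hardness of Recognizing Regions Computable by a Two-Layered Perceptron: a Four-Point Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mayoraz's intractability results for regions classified exactly by a two-layered perceptron and for iterated differences of polyhedra. One identity on four points shows that his four recognition problems are co-NP-hard, hence NP-hard under Turing reductions. With hidden units restricted to the input half-spaces, the problem is co-NP-complete. We do not prove the remaining assertion of his theorem, that iterated differences of pseudo-polyhedra can be recognized in NP. We show instead that this problem is PSPACE-hard, so the assertion is false unless NP = PSPACE. The problem becomes co-NP-complete when only the input half-spaces and their complements may be used.

## 1 Introduction

A perceptron with two hidden layers of threshold units can classify any finite union of polyhedra [Lip87]. The class $\mathcal{LP}_2$ of regions for which one hidden layer suffices is harder to describe. Necessary conditions were given in [GC90, ZAW92, BKP96]. A sufficient one is to be an iterated difference of polyhedra (class $\mathcal D$) or of pseudo-polyhedra (class $\tilde{\mathcal D}$); see [ZAW92, Sho93, May96].

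Mayoraz studied the recognition of these classes in [May96], and later in [May97, May98]. Theorem 4 of [May96] states that recognition is NP-hard for $\mathcal{LP}_2$ and $\mathcal D$, co-NP-complete for a restricted version $\overline{\mathcal{LP}}_2$, and NP-complete for $\tilde{\mathcal D}$. The proof encodes the tautology problem, so "NP-hard" refers there to Turing reductions. It divides the negative instances into two cases. One uses a geometric form of monotonicity, and the other an $n$-dimensional extension of an example of Gibson. Inclusions between the classes then transfer the result. Our comparison is with this proof; of the two later papers we have seen only the abstracts.

We make the region centrally symmetric. Every negative instance is then excluded by the same four-point argument, with no case distinction and no need for the inclusion $\tilde{\mathcal D}\subset\mathcal{LP}_2$. Sections 3 and 4 contain the whole proof, upper bounds included. They establish every assertion of the theorem **except that $\tilde{\mathcal D}$-Recognition belongs to NP**. Section 5, on which the proof does not depend, shows that this assertion would imply NP = PSPACE.

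The ingredients are classical. The four-point identity is the summability argument of threshold logic [Mur71], whose geometric relatives appear in [GC90, ZAW92] and, near infinity, in [BKP96]. Set splitting was used by Blum and Rivest [BR88] for the hardness of training. Reductions whose positive instances are constant are usual for classes of Boolean functions [HM96]. Lemma 1 adapts Rivest's greedy construction of decision lists [Riv87]; for their relation to nested differences, see [EIM02].

## 2 The recognition problems

A *half-space* of $\mathbb R^n$ is a set $\{x: w_0+w^\top x\ge0\}$ or $\{x:w_0+w^\top x>0\}$ with $w\neq0$. A *pseudo-polyhedron* is an intersection of finitely many half-spaces. It is a *polyhedron* if they can all be taken closed. As in [May96], the empty intersection $\mathbb R^n$ is allowed. We write $X^c$ for the complement of $X$ and $\chi_X$ for its characteristic function.

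**Definition 2.1** A region $V$ belongs to $\mathcal{LP}_2$ if $V=\{x:F(x)\ge0\}$ for some function
$$F=t_0+\sum_{i=1}^m t_i\,\chi_{A_i},\tag{1}$$
where the $t_i$ are real numbers and the $A_i$ are half-spaces.

Allowing open half-spaces here changes nothing, since $\chi_{A^c}=1-\chi_A$.

**Definition 2.2** A region belongs to $\tilde{\mathcal D}$ if it is an *iterated difference*
$$P_1\setminus(P_2\setminus(\cdots P_k)\cdots)\tag{2}$$
of pseudo-polyhedra, and to $\mathcal D$ if the $P_i$ can be taken to be polyhedra. An *arrangement* is here a finite set $\mathcal A$ of half-spaces closed under complementation. The difference (2) is *over* $\mathcal A$ if each $P_i$ is an intersection of members of $\mathcal A$.

An instance consists of a *basis* $\mathcal H=\{H_1,\dots,H_h\}$ of half-spaces with rational coefficients, and an expression of a region $V$ as a union of intersections of members of $\mathcal H$. The dimension is part of the input. We consider five problems.

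- $\mathcal{LP}_2$-, $\mathcal D$- and $\tilde{\mathcal D}$-**Recognition**: does $V$ belong to the class named?
- $\overline{\mathcal{LP}}_2$-**Recognition**: does $V$ have a representation (1) with all $A_i\in\mathcal H$?
- **Based-**$\tilde{\mathcal D}$-**Recognition**: is $V$ an iterated difference over $\mathcal H^\pm=\{H_i,H_i^c:1\le i\le h\}$?

The first four are Mayoraz's. He bases his treatment of $\tilde{\mathcal D}$ on differences built from the given basis, but the fifth problem is not the same as $\tilde{\mathcal D}$-Recognition (see Section 5).

The main proof uses three standard facts.

- *Helly's theorem.* A finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.
- *Linear programming.* Feasibility of a rational system of linear inequalities is decidable in polynomial time [Sch86]. Strict inequalities are handled by maximizing a common slack.
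- *Set splitting.* Given a nonempty family $E$ of nonempty subsets of $\{1,\dots,n\}$, it is NP-complete to decide whether some $\sigma\in\{-1,1\}^n$ is constant on no member of $E$ [Lov73; GJ79, problem SP4].

## 3 From regions to finite sets of points

**Definition 3.1** Given $V$, call a set *mixed* if it meets both $V$ and $V^c$. An *obstruction* for $V$ and an arrangement $\mathcal A$ is a mixed set $S$ such that $S\cap A$ is empty or mixed for every $A\in\mathcal A$.

**Lemma 1** *A region $V$ is an iterated difference over $\mathcal A$ if and only if there is no obstruction for $V$ and $\mathcal A$.*

**Proof:** Suppose that $V$ has the form (2) over $\mathcal A$ and that $S$ is an obstruction. If $A\in\mathcal A$ contains $V$, then $S\cap A^c$ is not mixed, so it is empty. Hence $S\subseteq P_1$. The region $P_2\setminus(\cdots P_k)$ therefore agrees with $V^c$ on $S$, and $S$ is an obstruction for it too. Repeating the argument puts $S$ inside every $P_i$. Then $S$ is not mixed, a contradiction.

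Conversely, suppose that there is no obstruction. Let $R$ be an intersection of members of $\mathcal A$. We show that $R\cap V$ and $R\setminus V$ are iterated differences over $\mathcal A$, by induction on the number of members of $\mathcal A$ meeting $R$. Each of the two sets is $R$ minus the other, so it suffices to treat one.

If $R$ is not mixed, one of them is $R$ itself. Otherwise, since $R$ is not an obstruction, some $A\in\mathcal A$ meets $R$ but misses one of the two sets. That set is unchanged when $R$ is replaced by $R\cap A^c$, which meets fewer members of $\mathcal A$. This completes the induction, and $R=\mathbb R^n$ gives the lemma. ∎

**Lemma 2** *If each of $V$ and $V^c$ contains two opposite open orthants, then $V$ belongs neither to $\mathcal{LP}_2$ nor to $\tilde{\mathcal D}$.*

**Proof:** Let $\mathcal A$ be any arrangement. In the given orthants choose $\pm p\in V$ and $\pm q\in V^c$, with $p$ and $q$ parallel to none of the bounding hyperplanes of $\mathcal A$. Scale them so that $|w^\top p|$ and $|w^\top q|$ exceed $|w_0|$ for each such hyperplane $w_0+w^\top x=0$. Then
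$$\chi_A(p)+\chi_A(-p)\;=\;1\;=\;\chi_A(q)+\chi_A(-q)\qquad\text{for all }A\in\mathcal A.\tag{3}$$
Thus every function (1) built on $\mathcal A$ satisfies $F(p)+F(-p)=F(q)+F(-q)$. If $V=\{F\ge0\}$, the left side is nonnegative and the right side is negative, which is impossible. Identity (3) also shows that $\{\pm p,\pm q\}$ is an obstruction, so $V$ is not an iterated difference over $\mathcal A$. ∎

## 4 Intractability

**Lemma 3** *$\overline{\mathcal{LP}}_2$-Recognition and Based-$\tilde{\mathcal D}$-Recognition belong to co-NP.*

**Proof:** Call $(\chi_{H_1}(x),\dots,\chi_{H_h}(x))$ the *pattern* of $x$. Linear programming decides whether a given $b\in\{0,1\}^h$ is the pattern of some point. The input expression then tells whether the points with that pattern lie in $V$ or in $V^c$.

There are finitely many patterns. After scaling the weights, the first problem therefore asks for $(t_0,t)\in\mathbb R^{h+1}$ such that
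$$t_0+t^\top b\ge0\ \text{ for the patterns } b \text{ of } V,\qquad t_0+t^\top b\le-1\ \text{ for those of } V^c.$$
By Helly's theorem, if this system is infeasible then so is a subsystem given by at most $h+2$ patterns. These form a certificate, checked by linear programming.

A negative instance of the second problem has an obstruction $S$ by Lemma 1. Keep one point of $V$ and one of $V^c$ from $S$ and from each nonempty $S\cap A$, $A\in\mathcal H^\pm$. These points, at most $4h+2$ in number, still form an obstruction. This can be checked from their patterns alone. ∎

**Theorem 4** *All five recognition problems are co-NP-hard under polynomial many-one reductions, and hence NP-hard under Turing reductions. $\overline{\mathcal{LP}}_2$-Recognition and Based-$\tilde{\mathcal D}$-Recognition are co-NP-complete.*

**Proof:** Lemma 3 gives the upper bounds. For an instance $E$ of set splitting, take as basis the half-spaces $\{x_i\ge0\}$ and $\{x_i\le0\}$, and put
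$$V=\bigcup_{e\in E}\Big(\bigcap_{i\in e}\{x_i\ge0\}\ \cup\ \bigcap_{i\in e}\{x_i\le0\}\Big).$$

If every $\sigma\in\{-1,1\}^n$ is constant on some member of $E$, then $V$ contains every closed orthant. So $V=\mathbb R^n$, a positive instance of all five problems (take $F=0$, or $k=1$ and $P_1=\mathbb R^n$).

If some $\sigma$ is constant on no member of $E$, then $V^c$ contains the open orthants with signs $\sigma$ and $-\sigma$. Also $V$ contains the positive and the negative orthant. By Lemma 2, $V$ is a negative instance of all five problems. ∎

## 5 Iterated differences outside the basis

Theorem 4 already shows that $\tilde{\mathcal D}$-Recognition is not in NP unless NP = co-NP. The argument for Lemma 3 of [May96] assumes that equality of $V$ with a given iterated difference can be tested in polynomial time. By the proof above, even testing $V=\mathbb R^n$ is co-NP-hard.

One might hope to repair the statement by writing "co-NP-complete". This would follow from Theorem 4 if a region of $\tilde{\mathcal D}$ could always be written as an iterated difference using any given basis, as announced in [May96, Section 2]. However, consider
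$$\{x_1>0,\ 0\le x_2<1\}\cup\{x_2>0,\ 0\le x_1<1\}.$$
This region is in $\tilde{\mathcal D}$, because it equals
$$\{x_1\ge0,\ x_2\ge0,\ x_1+x_2>0\}\setminus\{x_1\ge1,\ x_2\ge1\}.$$
It contains $(1,0)$ and $(0,1)$, but neither $(0,0)$ nor $(1,1)$. These four points form an obstruction for every arrangement of axis-parallel half-planes, in particular for the one given by its basis.

In fact the repair itself fails unless NP = PSPACE. The proof uses the known fact that any two vertices of the Boolean quadric polytope are adjacent [Pad89], which we rederive in the form needed.

**Proposition 5** *$\tilde{\mathcal D}$-Recognition is PSPACE-hard under polynomial many-one reductions, even for open regions. Hence it belongs neither to NP nor to co-NP, unless NP = PSPACE.*

**Proof:** Fix a deterministic polynomial-space machine deciding a language $L$, and an input $z$ with initial configuration $c_0$. Code configurations by bit strings of a fixed polynomial length. Let $c^+$ be the successor of $c$, with $c^+=c$ for halting configurations and invalid codes. The machine halts within $T=2^s-1$ steps, for some polynomially bounded $s\ge2$. For $0\le j\le T$ define
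$$f(c,j)=\begin{cases}(c^+,j+1)&\text{if } j<T,\\ (c_0,0)&\text{if } j=T \text{ and } c \text{ is accepting},\\ (c,T)&\text{otherwise.}\end{cases}$$
Regard $f$ as a map of $\{0,1\}^r$ into itself. Any cycle other than a fixed point passes through $(c_0,0)$. So if $z\in L$, then $f$ has a cycle of length $T+1\ge4$. If $z\notin L$, all its cycles are fixed points.

*The region.* Construct in polynomial time a circuit for $f$ with fan-in at most two, and add an AND gate for each pair of inputs. For $u\in\{0,1\}^r$, let $\hat u\in\{0,1\}^n$ list the values of all inputs and gates on input $u$. Put
$$\gamma_u(\lambda)=(1-\lambda)\,\hat u+\lambda\,\widehat{f(u)},\qquad I_u=\gamma_u\big([0,\tfrac13]\big),\qquad W=\bigcup_u I_u,\qquad V=W^c.$$
The region $V$ is open.

*A short expression for $V$.* Given $x\in\mathbb R^n$, call $i$ *fractional* if $x_i\notin\{0,1\}$. Define $y\in\{0,1\}^n$ by $y_i=1$ if and only if $x_i\ge\frac12$. Obtain $y'$ from $y$ by flipping the fractional positions. Then $x\in W$ if and only if:

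1. each $x_i$ lies in $[0,\frac13]\cup[\frac23,1]$;
2. for all $i\ne j$, if both are fractional then $x_i=x_j$ or $x_i+x_j=1$;
3. both $y$ and $y'$ satisfy the equation of each gate;
4. for all $i\le n$ and $j\le r$, if $i$ is fractional then input bit $j$ of $y'$ equals output bit $j$ of $y$.

Indeed, if no position is fractional, these conditions say that $x=\hat u$ for some $u$. Otherwise, conditions 1 and 2 say that $x=(1-\lambda)y+\lambda y'$ with $0<\lambda\le\frac13$, while 3 and 4 say that $y=\hat u$ and $y'=\widehat{f(u)}$ for some $u$.

The list has polynomially many constraints, each a Boolean combination of a bounded number of half-spaces. Writing their negations in disjunctive normal form gives, in polynomial time, a basis and an expression for $V$.

*Isolating a segment.* Let $d$ be the Hamming distance. For fixed $u$, the product $d(v,u)\,d(v,f(u))$ is a polynomial of degree at most two in the bits of $v$. Because of the added gates, it equals $\ell_u(\hat v)$ for an affine function $\ell_u$ on $\mathbb R^n$. The product is zero for $v\in\{u,f(u)\}$ and positive otherwise. Hence
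$$\ell_u=0\ \text{ on }\gamma_u([0,1]),\qquad \ell_u>0\ \text{ on } I_v\ \text{ for } v\notin\{u,f(u)\}.\tag{4}$$

*If $z\notin L$, then $V\in\tilde{\mathcal D}$.* For $U\subseteq\{0,1\}^r$ we show that $W_U=\bigcup_{v\in U}I_v$ is in $\tilde{\mathcal D}$, by induction on $|U|$. The empty case is clear. A nonempty $U$ contains some $u$ with $f(u)\notin U'=U\setminus\{u\}$, since otherwise $f$ would have a cycle in $U$ that is not a fixed point.

The convex hull $P$ of $W_U$ is a polyhedron. Let $Q=P\cap\{\ell_u>0\}$. By (4), $W_{U'}\subseteq Q$ and $P\setminus Q=I_u$. Therefore
$$W_U=P\setminus(Q\setminus W_{U'})\in\tilde{\mathcal D}.$$
In particular $W\in\tilde{\mathcal D}$, and so $V=\mathbb R^n\setminus W\in\tilde{\mathcal D}$.

*If $z\in L$, then $V\notin\tilde{\mathcal D}$.* Let $C$ be the cycle of length $T+1$, and let $S$ be the union of the open edges $\gamma_u((0,1))$ for $u\in C$. For $u\in C$ we have $f(f(u))\notin\{u,f(u)\}$. So by (4), the only zeros of $\ell_u$ in $W$ are the points of $I_u$ and the point $\widehat{f(u)}$. Thus the first third of each open edge lies in $W$, and the rest lies in $V$.

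Let a half-space $A$ meet one of these edges. If its defining affine function is constant on the edge, then $A$ contains the whole edge. Otherwise, an endpoint of the edge is interior to $A$. Near that endpoint, the outgoing edge lies in $W$ and the incoming edge lies in $V$. In both cases $S\cap A$ is mixed. So $S$ is an obstruction for every arrangement, and Lemma 1 gives $V\notin\tilde{\mathcal D}$.

We have reduced the complement of $L$ to $\tilde{\mathcal D}$-Recognition. Since PSPACE is closed under complementation, the proposition follows. ∎

## 6 Open questions

Proposition 5 is only a lower bound, and we do not know whether $\tilde{\mathcal D}$-Recognition belongs to PSPACE. Its proof uses regions whose complements are one-dimensional. It would be interesting to know the complexity when both $V$ and $V^c$ are unions of full-dimensional pseudo-polyhedra.

For $\mathcal{LP}_2$-Recognition, the certificate of Lemma 3 does not apply, because the hidden units are not prescribed. We leave open whether that problem belongs to co-NP.
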